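# Spiraling Iterates and Sharp Last-Iterate Rates of the Controlled Block Proximal Linearized Method for Nonnegative Tensor Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonnegative CP and Tucker factorization without graph regularization, Yang's Controlled Block Proximal Linearized (CBPL) method has $o(1/K)$ best-iterate bounds for both the objective error and the stationarity residual. We determine what remains true at the last iterate. The objective error is $o(k^{-1})$. The residual is $o(k^{-1/2})$, and it is $o(k^{-3/4})$ if the limit is a local minimizer whose support is eventually identified. None of these three exponents can be increased, even for rank-one nonnegative approximation of third-order tensors with real, possibly negative, entries. In our examples, CBPL uses exact gradients and its own safe parameters, and converges to the global minimizer of the controlled objective from an open set of initial points. The cyclic order makes the iterates spiral, and the rotation forces recurrent bursts of the residual. The residual lower bounds also hold for proximal alternating linearized minimization and alternating nonnegative least squares.

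**Keywords.** block proximal linearization, last-iterate convergence, Kurdyka–Łojasiewicz inequality, nonnegative tensor factorization, lower bounds

**AMS subject classifications.** 90C26, 90C30, 15A69

## 1. Introduction

We study nonnegative factorization problems of the form

$$
\min_x\ J(x)=H(x)+\delta_{\mathcal E}(x),\qquad H(x)=\tfrac12\|\mathcal X-Z(x)\|_F^2. \tag{1}
$$

Here $\mathcal X$ is a real array and $Z$ is a canonical polyadic (CP) or Tucker reconstruction. The set $\mathcal E$ imposes nonnegativity and optional $\ell_0$ budgets on the blocks of $x$. Progress is measured by the objective error and by the residual $R_k=\operatorname{dist}(0,\partial J(x^k))$.

Proximal alternating linearized minimization (PALM) [3] and related block methods [14] are analyzed through the Kurdyka–Łojasiewicz (KL) inequality, assuming bounded iterates. The resulting paths have finite length, so the residuals are summable and $\min_{k\le K}R_k=o(1/K)$. Josz [7] proved this rate for the gradient method on definable functions with bounded gradient trajectories. Josz, Lai and Li [8] extended it to the proximal gradient method. Yang [15] introduced CBPL, which obtains boundedness for Eq. (1) from a balancing control, and proved $o(1/K)$ best-iterate bounds for both the residual and the objective error.

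However, a summable sequence can have infinitely many large terms. One way to produce them is to build infinitely many gradient peaks into the objective, as Li and Tan [10] do for the Muon method. The convex counterexamples of Bolte and Pauwels [2] and the spiraling gradient curves of Daniilidis, Haddou and Ley [4] also use specially constructed nonanalytic functions.

Polynomials are much more rigid. A convergent gradient trajectory of an analytic function has a limiting secant direction [9], and it is conjectured not to oscillate at all (see [7, Section 2]). For rank-one tensor approximation, alternating least squares converges [13], although Espig and Khachatryan [5] showed that it can do so sublinearly. One might therefore expect the best-iterate bounds for Eq. (1) to hold at every iterate. We show that this is true for the objective error and false for the residual.

### 1.1. Contributions

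Let $\theta$ be the KL exponent in the convention of [15], recalled in Definition 1.

(1) We prove that the last objective error of CBPL on Eq. (1) is $o(k^{-1})$. For $\theta<1/2$ it is $O(k^{-1/(1-2\theta)})$, which improves the bound $O(k^{-2\theta/(1-2\theta)})$ of [15].

(2) The estimates of [15] immediately give $R_k=o(k^{-1/2})$. We improve this to $o(k^{-3/4})$ when the limit is a local minimizer and its support is eventually identified.

(3) Our main result shows that all three exponents are optimal. For each positive multiple $p$ of $24$, we construct two rank-one, third-order instances with real data and $\theta=1/p$. They attain the upper bounds, up to constants, from an open set of initial points. For example, on a $46\times46\times45$ tensor the residual returns forever to both of the orders $k^{-23/22}$ and $k^{-6/11}$.

(4) We extend the residual lower bounds to uncontrolled PALM with Lipschitz step sizes and to alternating nonnegative least squares.

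The examples use no errors and no adversarial step sizes. With three blocks, the Gauss–Seidel matrix can have a skew part on the kernel of the Hessian, and this makes the iterates rotate. We couple the rotation to a bistable variable, which must then switch repeatedly. The switching is the classical hysteresis mechanism of relaxation oscillations [11]. A different three-block phenomenon, cycling without convergence, goes back to Powell [12].

## 2. Notation and preliminaries

Norms are Euclidean or Frobenius, $\partial$ is the limiting subdifferential, and $N_S$ is the normal cone of $S$. We write $a\lesssim b$ if $a\le cb$ for a constant $c$ that may depend on the instance and the run, but not on the iteration index. We write $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$. We identify $\mathbb R^2$ with $\mathbb C$.

**Definition 1.** A function $\Phi$ has *KL exponent* $\theta\in(0,1]$ at $x^*$ if there is $c>0$ such that
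$$\operatorname{dist}(0,\partial\Phi(x))\ge c\,(\Phi(x)-\Phi(x^*))^{1-\theta}$$
whenever $x$ is near $x^*$ and $\Phi(x)-\Phi(x^*)$ is positive and small.

The following estimate for nonnegative functions is of the type used by Fefferman and Phong [6].

**Lemma 1.** *Let $f$ be $C^4$ and nonnegative near $x^*$. There are constants $b\ge1$ and $b'$ with the following property. If $x$ is near $x^*$, $0<\lambda\le1$ and $\lambda\ge b\sqrt{f(x)}$, then $S=\nabla^2f(x)+\lambda I$ satisfies*

$$
S\succeq\tfrac\lambda2I,\qquad |D^3f(x)[v,v,v]|\le b'\|v\|^2\langle v,Sv\rangle^{1/2}\quad\text{for all }v .
$$

*Proof.* Let $\|v\|=1$ and $g(t)=f(x+tv)$. On a fixed interval around zero, $g\ge0$ and $|g''''|\le L$. Taylor expansion at $\pm t$ gives

$$
\left|g'(0)t+\tfrac16g'''(0)t^3\right|\le g(0)+\tfrac12g''(0)t^2+\tfrac L{24}t^4. \tag{2}
$$

Take $t^2=\tau\lambda$ for a small constant $\tau\le3/L$. The right side is nonnegative, so $g''(0)\ge-2\lambda/(b^2\tau)-\lambda/4$. This is at least $-\lambda/2$ once $b^2\ge8/\tau$.

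Put $\sigma=g''(0)+\lambda\ge\lambda/2$. This number is uniformly bounded, and $g(0)\le4\sigma^2$. Applying Eq. (2) at $t$ and $2t$ eliminates $g'(0)$ and gives $|g'''(0)|t^3\lesssim\sigma^2+\sigma t^2+t^4$. Take $t$ to be a small fixed multiple of $\sqrt\sigma$. ∎

## 3. Problem formulation and the CBPL method

For Eq. (1), the control $C$ of [15] is a nonnegative quartic polynomial. It penalizes differences between squared norms of factor columns, or of columns and core slices. Our lower bounds need only the rank-one, third-order case without sparsity restrictions. There $x=(a_1,a_2,a_3)\ge0$ and

$$
H=\tfrac12\|\mathcal X-a_1\otimes a_2\otimes a_3\|_F^2,\qquad
C=\frac\mu4\sum_{i=1}^2\big(\|a_i\|^2-\|a_3\|^2\big)^2,\quad\mu>0. \tag{3}
$$

Put $f=H+C$ and $\Phi=J+C$. One sweep of CBPL updates the blocks in order by

$$
x_i^+\in P_{\mathcal E_i}\big(x_i-\nabla_if(x)/c_i(x)\big), \tag{4}
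$$

where $x$ is the current intermediate state and $P_{\mathcal E_i}$ is nonnegative hard thresholding. For a fixed $\delta>0$, the safe parameter is

$$
c_i(x)=1.01\min_{t\in\mathcal T_i(x)}\max\left\{2\delta,\ \frac{2\|\nabla_if(x)\|}t,\ \ell_i(x,t)+\delta\right\}.
$$

Here $\mathcal T_i(x)$ is a list of six positive radii, and $\ell_i(x,t)$ bounds the block Hessian on the block ball of radius $t$. We use two consequences of the formulas in [15, Section 5.1].

- **(S1)** Each $c_i$ is locally Lipschitz, $c_i\ge2\delta$, and $c_iI\succeq\nabla^2_{ii}f+\delta I$.
- **(S2)** In Eq. (3), at a point with unit factors and $\nabla f=0$, the value $c_i^*$ of $c_i$ depends only on $\mu$ and $\delta$, and $c_i^*\ge1$.

Throughout, CBPL means Eq. (4) with these parameters.

**Proposition 1** (Yang [15, Sections 4 and 5.1.3]). *The sublevel sets of $\Phi$ are compact, and no block update increases $\Phi$. Every run converges to a point $x^*$ with $C(x^*)=0$. Put $r_k=\Phi(x^k)-\Phi(x^*)$ and $d_k=\|x^{k+1}-x^k\|$. Then*

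$$
r_k-r_{k+1}\ge\tfrac\delta2d_k^2, \tag{5}
$$

$$
\max\left\{\operatorname{dist}(0,\partial\Phi(x^{k+1})),\ R_{k+1},\ \|\nabla C(x^{k+1})\|\right\}\le\rho_bd_k, \tag{6}
$$

*where $\rho_b$ is uniform over initial points in a sublevel set. Moreover, $r_k=o(k^{-1})$. If $\Phi$ has KL exponent $\theta<1/2$ at $x^*$, then $r_k=O(k^{-1/(1-2\theta)})$.*

## 4. Convergence analysis

This section proves the upper bounds, for all models in Eq. (1).

### 4.1. General last-iterate rates

**Theorem 1** (Objective error and residual). *Every run satisfies*

$$
|J(x^k)-J(x^*)|=O(r_{k-1})=o(k^{-1}),\qquad R_k=O(\sqrt{r_{k-1}})=o(k^{-1/2}).
$$

*With KL exponent $\theta<1/2$, these quantities are $O(k^{-1/(1-2\theta)})$ and $O(k^{-1/(2(1-2\theta))})$, respectively.*

*Proof.* By Eq. (6) and Taylor expansion,
$$|C(x^{j+1})-C(x^j)|\lesssim d_{j-1}d_j+d_j^2.$$
Summing over $j\ge k$ and using Eq. (5) gives $C(x^k)\lesssim r_{k-1}$. The objective bound follows from $J=\Phi-C$. Finally, $R_k\le\rho_bd_{k-1}\lesssim\sqrt{r_{k-1}}$. ∎

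### 4.2. Rates after support identification

The lengths of successive sweeps need not decrease. We therefore measure them in a regularized Hessian norm, for which a Riccati-type inequality holds.

**Theorem 2** (Residual at an identified local minimizer). *Suppose that $x^*$ is a local minimizer of $J$ and that $\operatorname{supp}x^k=\operatorname{supp}x^*$ for all large $k$. Then*

$$
R_k^2=O\!\left(r_{\lfloor k/2\rfloor}\Big(\sqrt{r_{\lfloor k/2\rfloor}}+\frac1k\Big)\right).
$$

*Hence $R_k=o(k^{-3/4})$. With KL exponent $\theta\le1/4$, we have $R_k=O(k^{-3/(4(1-2\theta))})$.*

*Proof.* (i) Restrict $f$ to the coordinates in $\operatorname{supp}x^*$ and subtract $f(x^*)$. Then $f\ge0$ near $x^*$, because $C\ge0=C(x^*)$. All late updates are unprojected gradient steps in these coordinates.

Put $v_j=x^{j+1}-x^j$ and $w_j=v_{j+1}-v_j$. Let $M_j$ be the sum of $\operatorname{diag}(c_i(x^j)I)$ and the strictly lower block triangle of $\nabla^2f(x^j)$. Subtract the update equations of two consecutive sweeps. Induction over the blocks gives $d_{j+1}\lesssim d_j$. Property (S1) and Taylor expansion then give

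$$
M_jw_j=-\nabla^2f(x^j)v_j+O(d_j^2). \tag{7}
$$

If some late $d_j$ vanishes, all later residuals vanish. We may therefore assume $d_j>0$.

(ii) Fix a large $k$, and put $r=r_{\lfloor k/2\rfloor}$ and $\lambda=b(\sqrt r+1/k)$. For $j\ge\lfloor k/2\rfloor$, define

$$
S_j=\nabla^2f(x^j)+\lambda I,\qquad E_j=\langle v_j,S_jv_j\rangle .
$$

Lemma 1 gives $E_j\ge\lambda d_j^2/2$. Since $d_j\lesssim\sqrt r\le\lambda$, Eq. (7) becomes $M_jw_j=-S_jv_j+e_j$ with $\|e_j\|\lesssim\lambda d_j$. Consequently,

$$
\langle v_{j+1},S_jv_{j+1}\rangle=E_j-\langle w_j,(M_j+M_j^\top-S_j)w_j\rangle+2\langle w_j,e_j\rangle .
$$

By (S1), $M_j+M_j^\top-S_j\succeq2\delta I$ once $\lambda\le\delta$. Also,

$$
\langle v_{j+1},(S_{j+1}-S_j)v_{j+1}\rangle=D^3f(x^j)[v_j,v_j,v_j]+O(d_j^2\|w_j\|+d_j^4).
$$

Adding these identities and using Lemma 1 and Young's inequality, we obtain

$$
E_{j+1}\le E_j-\delta\|w_j\|^2+O\big(\lambda^2d_j^2+d_j^2\sqrt{E_j}\big).
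$$

The terms on the right satisfy

$$
\frac{E_j^2}{d_j^2}\le\|S_jv_j\|^2\lesssim\|w_j\|^2+\lambda^2d_j^2,\qquad
\lambda^2d_j^2\le2\lambda E_j,\qquad
d_j^2\sqrt{E_j}\le2\,\frac{E_j}{d_j}\cdot\frac{d_j\sqrt{E_j}}\lambda .
$$

Another use of Young's inequality gives a constant $c>0$, independent of $j$ and $k$, such that

$$
E_{j+1}\le(1+\alpha_j)E_j-c\,\frac{E_j^2}{d_j^2},\qquad0\le\alpha_j\lesssim\lambda+\frac{d_j^2}{\lambda^2}. \tag{8}
$$

(iii) Since $E_{j+1}>0$, taking reciprocals in Eq. (8) yields

$$
\frac1{E_{j+1}}\ge\frac1{(1+\alpha_j)E_j}+\frac c{(1+\alpha_j)^2d_j^2}.
$$

Apply this to the $\tau=\lfloor1/(4\lambda)\rfloor\le k/4$ indices preceding $k-1$. On these indices $\sum d_j^2\lesssim r\le\lambda^2$, so $\sum\alpha_j\lesssim1$. By Cauchy–Schwarz,

$$
\frac1{E_{k-1}}\gtrsim\sum\frac1{d_j^2}\ge\frac{\tau^2}{\sum d_j^2}\gtrsim\frac1{\lambda^2r}.
$$

Thus $R_k^2\lesssim d_{k-1}^2\le2E_{k-1}/\lambda\lesssim\lambda r$. Proposition 1 gives the stated rates. ∎

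## 5. Lower bounds for tensor factorization

We now show that Theorems 1 and 2 are sharp. We treat together a *boundary case*, with $\omega=p/2$, and an *interior case*, with $\omega=p/4$.

**Theorem 3** (Spiraling iterates and recurrent bursts). *Fix $\mu,\delta>0$, a positive multiple $p$ of $24$, and $\omega\in\{p/2,p/4\}$. There is a real third-order tensor $\mathcal X$ for which the model in Eq. (3) has the following properties.*

*The function $\Phi$ has a unique global minimizer $x^*$, and it has KL exponent $1/p$ there. The point $x^*$ also minimizes $J$, and it is entrywise positive if $\omega=p/4$. From every point of a nonempty open set, CBPL converges to $x^*$ and satisfies:*

*(i) $J(x^k)-J(x^*)\asymp r_k\asymp k^{-p/(p-2)}$.*

*(ii) The accumulation points of $(x^k-x^*)/\|x^k-x^*\|$ form a circle.*

*(iii) There is $\Lambda\ge2$ such that, as $K\to\infty$,*

$$
\min_{K\le k\le\Lambda K}R_k\asymp K^{-\frac{p-1}{p-2}},\qquad
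\max_{K\le k\le\Lambda K}R_k\asymp K^{-\frac{p-\omega}{p-2}}. \tag{9}
$$

The objective error in (i) and the maximum in Eq. (9) match the bounds of Theorems 1 and 2 with $\theta=1/p$. As $p\to\infty$, their exponents tend to $1$, $1/2$ and $3/4$.

### 5.1. Construction of the data tensor

Put $n=p/3$ and $q=p/4$. Then $n$ is a multiple of $8$ and $q$ is even. Let $z=\xi\in\mathbb C$ in the boundary case, and $z=(\xi,y)\in\mathbb C\times\mathbb R$ in the interior case. Consider vectors $v=v_0e_0+z$, where $e_0$ is one further orthonormal direction.

Let $\mathbb V$ be the space of symmetric tensors of order $n$ over these vectors. We regard its elements as symmetric matrices by splitting their indices into two halves. Put $A^*=e_0^{\otimes n}$. Choose an orthonormal basis of $\mathbb V$ in which all coordinates of $A^*$ are positive. Nonnegativity will refer to this basis.

We identify third-order tensors with trilinear forms. For a form $T$, put $w=\|a_1\|\|a_2\|\|a_3\|$ and

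$$
W_T=\tfrac12(w-1)^2+\big(w-T(a_1,a_2,a_3)\big)+C. \tag{10}
$$

Up to an additive constant, this is the function $f$ for the data tensor $T$. If $W_T\le0$, then $w$ and $C$ are bounded in terms of $\|T\|_F$, and hence so are the three factors. The forms below have uniformly bounded norms, so positivity needs to be checked only on one fixed closed ball.

We begin with the form $\operatorname{tr}(A_1A_2A_3)$ on $\mathbb V^3$.

**Lemma 2** (A manifold of minimizers). *The function $W_{\operatorname{tr}}$ is nonnegative, and its zero set is the compact manifold*

$$
\Sigma=\{(\sigma_1v^{\otimes n},\sigma_2v^{\otimes n},\sigma_3v^{\otimes n}):\ \|v\|=1,\ \sigma_i=\pm1,\ \sigma_1\sigma_2\sigma_3=1\}.
$$

*At each point of $\Sigma$, the kernel of its Hessian is the tangent space of $\Sigma$.*

*Proof.* (i) For each $i$, we have $|\operatorname{tr}(A_1A_2A_3)|\le\|A_i\|_{\rm op}\prod_{j\ne i}\|A_j\|\le w$. Thus $W_{\operatorname{tr}}\ge0$. At a zero, each $A_i$ has unit norm and matrix rank one, and the trace equals one. This forces $A_i=\sigma_iuu^\top$ for a common unit vector $u$, with $\sigma_1\sigma_2\sigma_3=1$.

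Let $u_{(1)}$ be the first unfolding of $u$. The tensor $u\otimes u$ is unchanged when the first indices of its two halves are exchanged. Pairing it with its image under this exchange gives $\|u_{(1)}u_{(1)}^\top\|_F=1$, so $u_{(1)}$ has rank one. Symmetry then gives $u\otimes u=v^{\otimes n}$.

(ii) The set $\Sigma$ is one orbit of a compact group, generated by orthogonal maps of $v$ and the sign changes. This group preserves $W_{\operatorname{tr}}$, so it suffices to compute the Hessian at $(A^*,A^*,A^*)$. Write $A^*=uu^\top$ and

$$
A_i=(1+t_i)A^*+B_i,\qquad B_i=b_iu^\top+ub_i^\top+B_i',\qquad b_i\perp u,\quad B_i'u=0.
$$

We have $\|B_i\|^2=2\|b_i\|^2+\|B_i'\|^2$ and $\operatorname{tr}(A^*B_iB_j)=\langle b_i,b_j\rangle$. The quadratic part of $W_{\operatorname{tr}}$ is therefore

$$
\tfrac12\Big(\sum_it_i\Big)^2+\mu\sum_{i<3}(t_i-t_3)^2+\tfrac12\sum_{i<j}\|b_i-b_j\|^2+\tfrac12\sum_i\|B_i'\|^2 .
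$$

It vanishes exactly when $t=0$, the $B_i$ coincide, and $B_i'=0$. The last condition annihilates every entry of $B_i$ with at least two nonzero indices, since symmetry lets us place one in each half. Hence each $B_i$ equals

$$
B(z)=\sum_{l=1}^ne_0^{\otimes(l-1)}\otimes z\otimes e_0^{\otimes(n-l)}
$$

for a common $z$. These are the tangent directions of $\Sigma$. ∎

For a real polynomial $P(z)$ of degree at most $n$, let $[P]$ be the unique linear functional on $\mathbb V$ with $[P]((e_0+z)^{\otimes n})=P(z)$. In particular, $[1](A)=\langle A^*,A\rangle$. Put $\Pi=([1],[\xi_1],[\xi_2]):\mathbb V\to\mathbb R^3$, and define the trilinear forms

$$
\{P_1,P_2,P_3\}=[P_1](A_1)\,[P_2](A_2)\,[P_3](A_3),\qquad D=\det(\Pi A_1,\Pi A_2,\Pi A_3).
$$

The data tensor depends on small parameters $\kappa,\eta,\varepsilon>0$, chosen in this order.

**Boundary case.** The blocks are $a_1=(A_1,y_1)$, $a_2=(A_2,y_2)$ and $a_3=A_3$, with two additional coordinates $y=(y_1,y_2)\ge0$. Put $G=\{|z|^n,|z|^n,|z|^n\}$ and

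$$
\begin{aligned}
\mathcal X={}&\operatorname{tr}-\kappa D-\eta G-2y_1y_2[1](A_3)\\
&+\varepsilon y_1[|\xi|^q](A_2)\,[\operatorname{Re}\xi^q](A_3)+\varepsilon y_2[|\xi|^q](A_1)\,[\operatorname{Im}\xi^q](A_3).
\end{aligned} \tag{11}
$$

**Interior case.** The blocks are $a_i=A_i$. Put

$$
G=\{|z|^n,|z|^n,|z|^n\}+\{y^2,y,y\}+\{y,y^2,y\}-\{y^2,y^2,1\}
$$

and

$$
\begin{aligned}
\mathcal X={}&\operatorname{tr}-\kappa D-\eta G+2\eta\varepsilon^2\{|\xi|^n,|\xi|^{n/4}y,|\xi|^{n/4}y\}\\
&+4\eta\varepsilon^3\{|\xi|^n,\operatorname{Re}\xi^q,|\xi|^{n/2}y\}.
\end{aligned} \tag{12}
$$

The term $D$ will produce the rotation, and $G$ selects one flat minimizer. The remaining terms make $y$ bistable and couple it to the rotation.

Write $W=W_{\mathcal X}$, and let $x^*$ be the point with $A_i=A^*$ and $y=0$. Near $x^*$ we use analytic coordinates $(\xi,y,s)$ defined by

$$
A_i=(1+|z|^2)^{-n/2}(e_0+z)^{\otimes n}+s_i,
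$$

where $s=(s_1,s_2,s_3)$ lies in the normal space of $\Sigma$ at $(A^*,A^*,A^*)$. Locally, feasibility means $y\in\mathcal Y$. Here $\mathcal Y=\mathbb R^2_+$ in the boundary case and $\mathcal Y=\mathbb R$ in the interior case.

### 5.2. Local structure of the objective

Give $\xi,y,s$ the weights $1,\omega,p/2$, and put

$$
\varrho=|\xi|+|y|^{1/\omega}+\|s\|^{2/p}.
$$

*Rescaling by $\rho$* sends $(\xi,y,s)$ to $(\xi/\rho,\,y/\rho^\omega,\,s/\rho^{p/2})$. For analytic functions, write $F\doteq F'$ if every Taylor monomial of $F-F'$ has weight greater than $p$. In that case $F-F'=O(\varrho^{p+1})$, and its derivative in a coordinate of weight $j$ is $O(\varrho^{p+1-j})$.

**Lemma 3** (Normal form). *One can choose $\kappa$ and $\eta$ so that the following hold for all small $\varepsilon>0$.*

*(i) We have $C\doteq Q_C(s)$ and $W\doteq W_\infty:=\eta|\xi|^p+V(\xi,y)+Q(s)$. Here $Q_C$ and $Q$ are quadratic forms, $Q$ is positive definite, and*

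$$
V=\begin{cases}
\frac12|y|^2+2y_1y_2-\varepsilon|\xi|^q(y_1\operatorname{Re}\xi^q+y_2\operatorname{Im}\xi^q)&\text{(boundary)},\\[2pt]
\eta\big(y^4-2\varepsilon^2|\xi|^{2q}y^2-4\varepsilon^3|\xi|^{2q}y\operatorname{Re}\xi^q\big)&\text{(interior)}.
\end{cases}
$$

*(ii) We have $W\asymp\varrho^p$ at feasible points near $x^*$, uniformly in $\varepsilon$, and $W>0$ on $\mathcal E\setminus\{x^*\}$. The point $x^*$ minimizes $J$.*

*(iii) The function $\Phi$ has KL exponent $1/p$ at $x^*$.*

*Proof.* *Choice of $\kappa$.* On $\Sigma$, the three columns of the determinant $D$ are parallel. Thus $D$ and $\nabla D$ vanish there. By Lemma 2 and compactness, for small $\kappa>0$ the function $W_0=W_{\operatorname{tr}}+\kappa D$ satisfies $W_0\gtrsim\operatorname{dist}(\cdot,\Sigma)^2$ on the fixed ball. Since it vanishes on $\Sigma$, we have $W_0\doteq Q_0(s)$ with $Q_0$ positive definite.

*Choice of $\eta$.* In our coordinates,

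$$
[P](A_i)=(1+|z|^2)^{-n/2}P(z)+[P](s_i).
$$

If the lowest-weight part of $P$ has weight less than $p/2$, it is also the lowest-weight part of $[P](A_i)$. This covers every polynomial used above except $y^2$. In the boundary case we get $G\doteq|\xi|^p$. In the interior case, with $l_i=[y^2](s_i)$,

$$
G\doteq|\xi|^p+(y^2+l_1)y^2+(y^2+l_2)y^2-(y^2+l_1)(y^2+l_2)=|\xi|^p+y^4-l_1l_2 .
$$

For some $\eta_0>0$, the weight-$p$ part of $W_0+\eta_0G$ is therefore positive away from zero. So $W_0+\eta_0G$ is positive on a punctured neighborhood of $(A^*,A^*,A^*)$ in $\mathbb V^3$. Since $W_0\ge0$, the same neighborhood works for all $0<\eta\le\eta_0$. The same holds near the three other sign copies of this point.

On $\Sigma$, with $v=v_0e_0+z$, the form $G$ equals $|z|^p$ or $|z|^p+y^4v_0^{p-4}$. It is positive except at those four points. By compactness, for small $\eta$ the function $W_0+\eta G$ is nonnegative and has only these four zeros. Only one of them is feasible.

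*The additional boundary coordinates.* Restricting to unit factors and using homogeneity gives $\operatorname{tr}-\kappa D-\eta G\le\prod_i\|A_i\|$. Also, $y_1y_2[1](A_3)\ge0$ on $\mathcal E$. For $\varepsilon=0$, we thus have $\mathcal X\le\prod_i\|A_i\|\le w$ on $\mathcal E$. By Eq. (10), a feasible zero of $W$ must have $y=0$, so it is $x^*$.

Since $\|A_i\|^2=1+O(\|s\|)$, the additional coordinates add $\frac12|y|^2$ to the weight-$p$ part of $\frac12w^2+C$. The same expansion gives $C\doteq Q_C(s)$ in both cases. Multiplying the lowest-weight parts of the remaining terms in Eqs. (11)–(12) proves (i).

*Small $\varepsilon$.* At $\varepsilon=0$, we have $W\asymp\varrho^p$ locally and $W>0$ on $\mathcal E\setminus\{x^*\}$. The terms containing $\varepsilon$ are $O(\varepsilon\varrho^p)$ locally and $O(\varepsilon)$ on the fixed ball. Hence both properties persist. Homogeneity now gives $\mathcal X\le w$ on $\mathcal E$, so $H-H(x^*)=W-C\ge0$ there. This proves (ii).

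*The KL exponent.* Suppose that $\operatorname{dist}(0,\partial\Phi)=o(\varrho^{p-1})$ along feasible points tending to $x^*$. Rescale each point by its value of $\varrho$. A subsequence converges to a stationary point of $W_\infty$ on $\{y\in\mathcal Y\}$ with $\varrho=1$. Euler's identity for weighted homogeneous polynomials, together with complementarity, gives $W_\infty=0$ there. This contradicts (ii). Hence $\operatorname{dist}(0,\partial\Phi)\gtrsim\varrho^{p-1}\asymp W^{1-1/p}$. ∎

For $\xi\ne0$, put $Y=y/(\varepsilon|\xi|^\omega)$ and $\psi=q\arg\xi$. Then $V=\chi|\xi|^pU(Y,\psi)$, with the following notation.

| Case | $\chi$ | $U(Y,\psi)$ | $h(Y)$ | $\psi_1$ |
|---|---|---|---|---|
| boundary | $\varepsilon^2$ | $\frac12(Y_1^2+Y_2^2)+2Y_1Y_2-Y_1\cos\psi-Y_2\sin\psi$ | $Y_1-Y_2$ | $\pi/2$ |
| interior | $\eta\varepsilon^4$ | $Y^4-2Y^2-4Y\cos\psi$ | $Y$ | $\pi$ |

Call $Y\in\mathcal Y$ *stationary at $\psi$* if $0\in\nabla_YU(Y,\psi)+N_{\mathcal Y}(Y)$. The next lemma shows that stationary points cannot be followed continuously while $\psi$ increases from $0$ to $\psi_1$.

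**Lemma 4** (Hysteresis). *Every stationary point has $|Y|\le2$. If $Y$ is stationary at $\psi\in[0,\psi_1]$, then*

$$
\begin{aligned}
\psi=0&\ \Rightarrow\ h(Y)\ge1,&\qquad h(Y)=\tfrac14&\ \Rightarrow\ \psi>\psi_1/2,\\
\psi=\psi_1&\ \Rightarrow\ h(Y)\le-1,&h(Y)=-\tfrac14&\ \Rightarrow\ \psi<\psi_1/2.
\end{aligned}
$$

*Proof.* In the interior case, stationarity is $Y^3-Y=\cos\psi$. The claims follow because $|Y^3-Y|<1$ on $[-1,1]$, and $Y^3-Y=\mp15/64$ at $Y=\pm1/4$.

In the boundary case, complementarity gives $Y_1,Y_2\le1$. For $\psi\in[0,\pi/2]$, the origin is not stationary, and there are three possibilities.

- $Y=(\cos\psi,0)$ with $2\cos\psi\ge\sin\psi$. Then $h\ge1/\sqrt5$.
- $Y=(0,\sin\psi)$ with $2\sin\psi\ge\cos\psi$. Then $h\le-1/\sqrt5$.
- $Y>0$, with $Y_1+2Y_2=\cos\psi$ and $2Y_1+Y_2=\sin\psi$. Then $0<\psi<\pi/2$ and $h=\sin\psi-\cos\psi$.

All four implications follow. ∎

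### 5.3. Rotation of the iterates

Lemma 3(i) gives $\nabla f(x^*)=0$, so (S2) applies at $x^*$. Let $M$ be the sum of $\operatorname{diag}(c_i^*I)$ and the strictly lower block triangle of $\nabla^2f(x^*)$. Let $\mathbf u(\xi)=(B(\xi),B(\xi),B(\xi))$, with zero $y$-components. Define a real-linear map $\zeta$ into $\mathbb C$ by

$$
\langle\zeta(v),\xi'\rangle=\langle\mathbf u(\xi'),Mv\rangle\qquad\text{for all }\xi'\in\mathbb C .
$$

**Lemma 5** (The skew part of a sweep). *We have $\zeta(\mathbf u(\xi))=m\xi$, where*

$$
m=n\big(c_1^*+c_2^*+c_3^*-\tfrac32\big)+\mathrm i\kappa .
$$

*Proof.* The diagonal blocks contribute $n\sum_ic_i^*\langle\xi,\xi'\rangle$.

For $i>j$, place $B(\xi')$ in slot $i$, $B(\xi)$ in slot $j$, and $A^*$ in the remaining slot. The mixed derivatives of $\frac12w^2+C$ vanish because $B(\xi')\perp A^*$. The trace contributes $-\frac n2\langle\xi,\xi'\rangle$ for each of the three pairs.

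The term $\kappa D$ contributes $\pm\kappa\langle\mathrm i\xi,\xi'\rangle$. The signs are $+,-,+$ for $(i,j)=(2,1),(3,1),(3,2)$. Every other product in Eqs. (11)–(12) has a factor that vanishes on $A^*$ and on all $B(\xi)$. ∎

The number $m$ does not depend on $\varepsilon$. Put $\vartheta=\kappa/(2|m|)\le1/2$ and

$$
\Omega=\{x\in\mathcal E:\ W(x)<\bar r,\ \ W(x)<2\eta|\xi|^p\}.
$$

For small $\bar r$, the first inequality confines $x$ to the coordinate neighborhood. The set $\Omega$ is open relative to $\mathcal E$. It contains the points $(\xi,0,0)$ with small $\xi\ne0$, so it has nonempty interior. By Lemma 3(ii),

$$
\varrho\asymp|\xi|,\qquad W\asymp|\xi|^p,\qquad x-x^*=\mathbf u(\xi)+O(|\xi|^2)\qquad\text{on }\Omega. \tag{13}
$$

**Lemma 6** (An invariant region). *If $\varepsilon$ and then $\bar r$ are small enough, each sweep maps $\Omega$ into itself, and*

$$
\big|\nabla_\xi W-p\eta|\xi|^{p-2}\xi\big|\le\vartheta p\eta|\xi|^{p-1}\qquad\text{on }\Omega. \tag{14}
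$$

*Proof.* (i) The comparison $\varrho\asymp|\xi|$ is uniform in $\varepsilon$. The left side of Eq. (14) is therefore $O(\varepsilon|\xi|^{p-1})+O(|\xi|^p)$, which proves that inequality. By Lemma 4, we can also take $\varepsilon$ so small that $\chi|U|\le\eta/2$ at all stationary points.

(ii) Suppose that invariance fails for arbitrarily small $\bar r$. Since $W$ does not increase, there are points $x\to x^*$ whose successors $x^+$ satisfy

$$
2\eta|\xi^+|^p\le W(x^+)\le W(x)<2\eta|\xi|^p .
$$

Put $\rho=|\xi|$, and let $d$ be the length of this sweep. Eq. (5) gives $d\lesssim\rho^{p/2}$, so $|\xi^+|/\rho\to1$. It also gives

$$
d^2\lesssim W(x)-W(x^+)\le2\eta\big(|\xi|^p-|\xi^+|^p\big)\lesssim\rho^{p-1}d .
$$

Hence $\operatorname{dist}(0,\partial\Phi(x^+))\lesssim\rho^{p-1}$ by Eq. (6).

Rescale $x^+$ by $\rho$ and pass to a convergent subsequence. The limit has $|\xi|=1$ and $W_\infty\ge2\eta$. The residuals in $y$ and $s$, after rescaling, are $O(\rho^{\omega-1})$ and $O(\rho^{p/2-1})$. Thus the limit has $s=0$, and its $Y$ is stationary. Then $W_\infty\le3\eta/2$, a contradiction. ∎

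### 5.4. Proof of Theorem 3

Lemma 3 gives the assertions about $x^*$. Fix $x^0\in\Omega$. Eqs. (5)–(6) and Lemma 3(iii) give $W(x^{k-1})-W(x^k)\gtrsim W(x^k)^{2-2/p}$. The standard rate argument [1], [15, Section 4.7] yields $W(x^k)=O(k^{-p/(p-2)})$. Hence $x^k\to x^*$ and $r_k=W(x^k)$.

**(i) The exact rate.** The coordinates of $A_i$ are positive near $x^*$, so the projection does not change them. Expand the block gradients in Eq. (4) about $x^k$. The $A$-components of

$$
M(x^{k+1}-x^k)+\nabla f(x^k)
$$

are then $o(d_k)$. The coordinate directions $\partial x/\partial\xi$ have only $A$-components, and they converge to $\mathbf u$. Pairing with them gives

$$
\zeta(x^{k+1}-x^k)=-\nabla_\xi W(x^k)+o(d_k). \tag{15}
$$

By Eq. (5) and Cauchy–Schwarz, $\sum_{j=k}^{l-1}d_j\lesssim\sqrt{(l-k)r_k}$. Summing Eq. (15) and using Lemma 5 and Eq. (13), we obtain

$$
m(\xi^l-\xi^k)=-\sum_{j=k}^{l-1}\nabla_\xi W(x^j)+o\big(\sqrt{(l-k)r_k}\big)+O(|\xi^k|^2) \tag{16}
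$$

as $k\to\infty$, uniformly in $l>k$. Here we used $|\xi^j|\lesssim|\xi^k|$ for $j\ge k$, which follows from monotonicity of $r_j$.

By Eqs. (14) and (16), there is $c_0>0$ such that, for large $k$,

$$
0\le l-k\le c_0|\xi^k|^{2-p}\quad\Longrightarrow\quad|\xi^l|\ge|\xi^k|/2 .
$$

Given a large $l$, let $k<l$ be the last index with $|\xi^k|>2|\xi^l|$. This index tends to infinity with $l$. Then $l>c_0|\xi^k|^{2-p}$ and $|\xi^k|\le2|\xi^{k+1}|\le4|\xi^l|$. Together with the upper bound on $r_k$, this proves

$$
|\xi^k|\asymp k^{-1/(p-2)},\qquad r_k\asymp k^{-p/(p-2)}. \tag{17}
$$

Let $\hat x$ be obtained from $x$ by equalizing the factor norms without changing the reconstruction. Then $J(x)-J(x^*)=W(\hat x)\le W(x)$. On $\Omega$ we have $\|\hat x-x\|\lesssim\sqrt{C(x)}\lesssim|\xi|^{p/2}$, so $W(\hat x)\gtrsim|\xi|^p$. This proves (i).

**(ii) The spiral.** Fix $\Lambda\ge2$. Put $\rho=K^{-1/(p-2)}$ and, for $t\in[1,\Lambda]$,

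$$
\xi_K(t)=\xi^{\lfloor tK\rfloor}/\rho,\qquad g_K(t)=\rho^{1-p}\nabla_\xi W(x^{\lfloor tK\rfloor}).
$$

The functions $g_K$ are uniformly bounded. Eqs. (16)–(17) give, uniformly in $t$,

$$
m\big(\xi_K(t)-\xi_K(1)\big)=-\int_1^tg_K+o(1).
$$

Every sequence $K\to\infty$ therefore has a subsequence along which $g_K$ converges weakly and $\xi_K$ converges uniformly to a Lipschitz curve $\bar\xi$. By Eq. (17), $|\bar\xi(t)|^{p-2}\asymp1/t$, with constants independent of $\Lambda$ and of the subsequence.

Eq. (14) confines $g_K(t)$ to a disk, so it passes to the weak limit. Almost everywhere,

$$
\frac{\bar\xi'}{\bar\xi}=-\frac{p\eta|\bar\xi|^{p-2}}m\,(1+e),\qquad|e|\le\vartheta .
$$

Since $\operatorname{Im}(-1/m)=\kappa/|m|^2$, it follows that

$$
(\arg\bar\xi)'\ge\frac{p\eta\kappa}{2|m|^2}|\bar\xi|^{p-2}\ge\frac ct, \tag{18}
$$

where $c>0$ is independent of $\Lambda$ and of the subsequence. Now fix $\Lambda$ with $c\log\Lambda>4\pi$. Every limit curve has strictly increasing argument and makes at least two turns. With Eq. (13), this proves (ii).

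**(iii) The bursts.** Eqs. (5)–(6) give $\sum_{k\ge K}R_k^2\lesssim r_{K-1}$, which bounds the minimum in Eq. (9) from above. The $\xi$-directions involve only positive coordinates, and $\nabla_\xi C=O(|\xi|^p)$. Hence Eq. (14) gives $R_k\gtrsim|\xi^k|^{p-1}$ for large $k$, which bounds the minimum from below.

The upper bound on the maximum follows from Theorem 1 in the boundary case and from Theorem 2 in the interior case. It remains to prove the lower bound. Suppose that, along some sequence $K\to\infty$,

$$
\max_{K\le k\le\Lambda K}R_k=o(\rho^{p-\omega}). \tag{19}
$$

Pass to a subsequence with a limit curve $\bar\xi$. All estimates below are uniform over $K\le k\le\Lambda K$. On this range $|\xi^k|\asymp\rho$, and $Y^k$ is bounded.

*The variables $Y^k$ are asymptotically stationary.* By Lemma 3(i), wherever $\varrho\lesssim\rho$,

$$
\nabla_yH=\nabla_yV+o(\rho^{p-\omega}),\qquad\nabla_yf=\nabla_yV+o(\rho^{p-\omega}). \tag{20}
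$$

Together with Eq. (19), this gives

$$
\operatorname{dist}\big(0,\nabla_YU(Y^k,\psi^k)+N_{\mathcal Y}(Y^k)\big)\to0. \tag{21}
$$

*Their increments tend to zero.* We have $d_k\lesssim\rho^{p/2}$, so $\xi^{k+1}-\xi^k=o(\rho)$. In the interior case, the same bound gives $y^{k+1}-y^k=o(\rho^\omega)$.

In the boundary case, $p-\omega=\omega$. A scalar projected gradient step has length at most the residual in that coordinate divided by $c_i$. Eqs. (19)–(20) therefore give $y_1^{k+1}-y_1^k=o(\rho^\omega)$. After the first block update, we still have $\varrho\lesssim\rho$ and $\xi=\xi^k+o(\rho)$. Since $V$ does not depend on $s$, Eq. (20) shows that $\partial_{y_2}f$ has changed by only $o(\rho^\omega)$. Hence $y_2^{k+1}-y_2^k=o(\rho^\omega)$ as well. In both cases,

$$
Y^{k+1}-Y^k\to0. \tag{22}
$$

*These two facts contradict hysteresis.* By Eq. (18), $\bar\psi=q\arg\bar\xi$ is strictly increasing. After subtracting a multiple of $2\pi$, we can find $t_0<t_1$ in $[1,\Lambda]$ with $\bar\psi(t_0)=0$ and $\bar\psi(t_1)=\psi_1$. Eq. (21) and Lemma 4 give

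$$
h(Y^{\lfloor t_0K\rfloor})\ge1-o(1),\qquad h(Y^{\lfloor t_1K\rfloor})\le-1+o(1).
$$

Let $k_\pm$ be the first index after $\lfloor t_0K\rfloor$ with $h(Y^k)\le\pm1/4$. Then $k_+\le k_-\le t_1K$, and $h(Y^{k_\pm})\to\pm1/4$ by Eq. (22).

Along a further subsequence, $k_\pm/K\to t_\pm$ with $t_0\le t_+\le t_-\le t_1$, and $Y^{k_\pm}$ converge. By Eq. (21), their limits are stationary at $\bar\psi(t_\pm)$. Lemma 4 now gives

$$
\bar\psi(t_+)>\psi_1/2>\bar\psi(t_-),
$$

contradicting monotonicity. Thus Eq. (19) is impossible, which completes the proof. ∎

### 5.5. Methods without a control

The bursts are not caused by the control. For a fixed $\gamma\ge1$, consider the cyclic iteration

$$
a_i^+=\left[a_i-\frac{\nabla_iH(x)}{\gamma\prod_{j\ne i}\|a_j\|^2}\right]_+ . \tag{23}
$$

For $\gamma>1$ this is PALM. For $\gamma=1$ it is alternating nonnegative least squares.

**Corollary 1** (PALM and alternating least squares). *Fix $\gamma\ge1$. The tensors in Theorem 3 can be chosen so that the following also holds. From every point of a nonempty open set, Eq. (23) converges to a global minimizer of $J$, and there is $\Lambda\ge2$ such that*

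$$
\max_{K\le k\le\Lambda K}R_k\gtrsim K^{-\frac{p-\omega}{p-2}}\qquad\text{for all large }K.
$$

*Proof.* Eq. (23) commutes with positive factor scalings of product one. We may therefore study the balanced representatives $\hat x^k$, at which $\Phi=J$ and $\partial\Phi=\partial J$. Let $\tilde x^{k+1}$ be the result of one sweep from $\hat x^k$, and put $d_k=\|\tilde x^{k+1}-\hat x^k\|$. Near $x^*$, rebalancing multiplies the factors of $\tilde x^{k+1}$ by numbers $1+\tau_i$ with $\tau_i=O(d_k)$.

Each block subproblem has Hessian $L_iI$, where $L_i=\prod_{j\ne i}\|a_j\|^2$. Its update decreases $H$ by at least $\frac12L_i\|a_i^+-a_i\|^2$. The optimality conditions of the projections give $\operatorname{dist}(0,\partial J(\tilde x^{k+1}))\lesssim d_k$. Thus the balanced sequence satisfies Eqs. (5)–(6) near $x^*$, with other constants, and $\|\hat x^{k+1}-\hat x^k\|\lesssim d_k$.

Define $\zeta$ with $c_i^*=\gamma$. Since $B(\xi')\perp A^*$, the control does not contribute to $\zeta$. This orthogonality and $\nabla H(x^*)=0$ also give $\zeta(\tau_1a_1^*,\tau_2a_2^*,\tau_3a_3^*)=0$. Rebalancing therefore changes $\zeta$ by $o(d_k)$, and Eq. (15) holds. It changes $y^k$ by $o(\rho^\omega)$, so the derivation of Eq. (22) is unaffected.

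After decreasing $\varepsilon$ if necessary, the proofs of Lemma 6 and of the lower bound in Theorem 3 now apply whenever $\hat x^0\in\Omega$. Finally,
$$\sum_{k=K}^{2K}d_k\lesssim\sqrt{Kr_K}\lesssim K^{-1/(p-2)},$$
so $\sum_kd_k<\infty$. The scalings relating $x^k$ to $\hat x^k$ therefore converge to positive limits. Hence $x^k$ converges to a rescaling of $x^*$, and the two residual sequences are comparable. ∎

## 6. Conclusion

For nonnegative CP and Tucker factorization without graph regularization, the two best-iterate bounds of CBPL behave differently. The objective bound holds at the last iterate. The optimal last-iterate residual exponent is $1/2$, and it rises to $3/4$ at local minimizers with identified support. In both cases, exact cyclic updates on a rank-one problem can burst forever while converging to a global minimizer.

Our lower bounds use three blocks and data that may have negative entries, as [15] permits. They do not determine the best exponents for two-block matrix factorization, for entrywise nonnegative data, or for the effective residual of the graph-regularized models.
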